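# Truncated Variance and Limit Laws for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: 60J05, 60F05.

Keywords: Markov chains, central limit theorems, reversibility, Dirichlet forms, domains of attraction

**Abstract.** Let $S_n$ be the partial sums of a measurable function of a stationary reversible Markov chain. We define a nondecreasing "truncated variance" $D_n$ by a variational problem involving only the one-step kernel. For $\phi$-irreducible aperiodic chains, with no moment assumption, $S_n/b_n$ is asymptotically standard normal for some $b_n\to\infty$ if and only if $D_n$ is eventually positive and slowly varying, and then $b_n^2\sim nD_n$. For arbitrary reversible chains, again with no moment assumption, the limit laws under normalisations that vary regularly with index $1/2$ are exactly the centred normal laws with a random variance. For indices in $(1/2,1)$ and square-integrable functions, every limit is a Mittag-Leffler scale mixture.

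## 1 Introduction

For i.i.d. summands, the central limit problem has a complete solution, due to Lévy, Feller and Khinchin. Sums of centred variables are asymptotically normal under some normalisation exactly when the truncated second moment varies slowly, and that function supplies the normalisation [8, Section XVII.5]. Häggström and Rosenthal [10] used this theorem in their study of the variance expressions $A$, $B$ and $C$ for Markov chains. They noted that it was unclear how to extend the argument to dependent sequences (Problem 4), and they set other normalisations and limit laws aside (Remarks 3 and 10).

The $\sqrt n$ scale is now understood. Kipnis and Varadhan [13] proved a CLT for reversible chains with $C<\infty$. Brown, Rosenthal and Zhou [3], extending work of Chen [4], characterised the $\sqrt n$-CLT for ergodic chains and integrable functions, and settled the seven problems of [10].

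Much less is known beyond that scale. Zhao, Woodroofe and Volný [19] found a reversible chain with a CLT whose normalisation is *not* asymptotic to the standard deviation, and gave sufficient conditions for normal limits. Longla, Peligrad and Peligrad [14] and Peligrad and Utev [16] passed from CLTs normalised by the standard deviation to invariance principles. The growth of the variance is characterised in [7], and sufficient conditions for stable limits are given in [12]. Regeneration reduces the question for ergodic chains to the law of a sum over one tour, but that law is rarely accessible.

This paper gives the analogue of the Lévy–Feller theorem for reversible ergodic chains (Theorem 1). It also identifies all limit laws of reversible chains, ergodic or not, when the normalisation is $\sqrt n$ times a slowly varying factor (Theorem 7 and Example 8). Neither result assumes any moments. By contrast, for general ergodic stationary sequences every law is a limit under a suitable normalisation [18]. Both theorems rest on a monotonicity formula (Proposition 5) and an analysis of its case of equality.

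Section 3 introduces the truncated variance. Section 4 treats general limit laws, Section 5 lists some questions, and Section 6 contains the main proofs.

## 2 Notation and Background

Let $\{X_n\}$ be a stationary Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ reversible with respect to $\pi$. As in [10], $P$ is *ergodic* if it is $\phi$-irreducible and aperiodic. In that case $P^k(x,\cdot)\to\pi$ in total variation for $\pi$-a.e. $x$.

Let $h:\mathcal X\to\mathbf R$ be measurable, and let $S_n=\sum_{i=1}^nh(X_i)$. If $\pi(h^2)<\infty$, we write $\mathcal E_h$ for the spectral measure of $P$ at $h$, and $C=\int\frac{1+x}{1-x}\,\mathcal E_h(dx)$.

A positive sequence is *regularly varying with index $\gamma$* if $b_{\lfloor rn\rfloor}/b_n\to r^\gamma$ for all $r>0$. The convergence is then locally uniform in $r$ [2]. *Slowly varying* means $\gamma=0$. The symbol $\mathbf e$ denotes an independent standard exponential variable.

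Example 14 of [10] shows that large values of $h$ can cancel in adjacent pairs, so we work with transitions rather than states. Let $\mu(dx,dy)=\pi(dx)P(x,dy)$, a symmetric measure on $\mathcal X^2$. For a function $\varphi$ on $\mathcal X$, put $\varphi^\pm(x,y)=\frac12(\varphi(x)\pm\varphi(y))$. Define
$$H=h^+,\qquad T_n=\sum_{k=1}^nH(X_{k-1},X_k).$$
Since $T_n-S_n=\frac12(h(X_0)-h(X_n))$, the two sums have the same limits under any normalisation tending to infinity.

Let $\Pi_1,\Pi_2$ be the conditional expectations on $L^2(\mu)$ given the first and the second coordinate, and let $L=2I-\Pi_1-\Pi_2$. For real $F\in L^2(\mu)$ and $\lambda>0$, set
$$\mathcal D(F)=\langle F,LF\rangle=\|F-\Pi_1F\|^2+\|F-\Pi_2F\|^2,\qquad \|F\|_\lambda^2=\langle F,(\lambda+L)^{-1}F\rangle .$$
Call $F$ *admissible* if $F$ and $HF$ both lie in $L^2(\mu)$.

The operator $-L$ generates a stationary process $\{Y_r\}_{r\ge0}$ on $\mathcal X^2$, in which each coordinate is redrawn at rate one from $P(\text{other coordinate},\cdot)$. This is the random-scan Gibbs sampler for $\mu$, and the original chain corresponds to the systematic scan. (The variances of the two scans are compared in [9].) We write $I_r=\int_0^rH(Y_s)\,ds$.

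## 3 A Fourth Variance Expression

Define the *truncated variance*
$$D_n=\inf_F\ \frac{\|HF\|^2_{1/n}}{\frac13-\|1-F\|^2-n\,\mathcal D(F)},\tag{1}$$
where $F$ ranges over the admissible functions for which the denominator is positive. Here $F$ acts as a cutoff. The numerator measures the variance of what is kept, and the denominator permits only cutoffs that a run of length $n$ seldom feels. Clearly $D_n$ is nondecreasing in $n$. We show below that it is always finite.

**Theorem 1.** *Let $P$ be reversible and ergodic, and let $h$ be measurable. There are $b_n\to\infty$ with $S_n/b_n\Rightarrow N(0,1)$ if and only if $D_n$ is eventually positive and slowly varying. In that case $b_n^2\sim nD_n$.*

Theorem 1 is proved in Section 6.

**Remark 2.** Suppose $\pi(h^2)<\infty$. Since $L\varphi^+=((I-P)\varphi)^+$, the choice $F\equiv2/3$ gives
$$D_n\le2\|H\|_{1/n}^2=\int\frac{1+x}{1+n^{-1}-x}\,\mathcal E_h(dx)\le C .$$
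Thus $D_n$ is a truncation of $C$. For any $h$, if an ergodic reversible chain has a $\sqrt n$-CLT with variance $\sigma^2>0$, then $D_n\uparrow\sigma^2$ by Theorem 1. This covers Example 14 of [10], where $A$ and $C$ are undefined.

**Remark 3.** In Example 1 of [19], $\pi(dx)=dx/(2x^2)$ on $|x|\ge1$, the chain holds at $x$ with probability $e^{-1/|x|}$, and $h$ is the sign function. There $\mathbf{Var}(S_n)\sim2n\log n$, but $S_n/\sqrt{n\log n}\Rightarrow N(0,1)$. Hence $D_n\sim\log n$. Formula (1) suggests where the factor 2 goes. Cutting off the states beyond $R$ costs about $n/R^2$ in the denominator, so the truncation occurs at $R\approx\sqrt n$ rather than at $R\approx n$.

To study (1), define
$$J_{\lambda,t}(F)=\|1-F\|^2+\frac{\mathcal D(F)}{\lambda}+\frac{t^2}{\lambda}\|HF\|_\lambda^2,\qquad W(\lambda,t)=\inf_{F\text{ admissible}}J_{\lambda,t}(F).$$
Directly from the definitions, for $t\ne0$,
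$$W(1/n,t)<\tfrac13\iff nt^2D_n<1.\tag{2}$$
Also $W\le1$, and $W$ is nondecreasing in $|t|$ and in $1/\lambda$, and $W(\lambda/M,Mt)\le M^4W(\lambda,t)$ for $M\ge1$. Therefore
$$W(\lambda_n,t_n)-W(\lambda_n',t_n')\to0\quad\text{if }\lambda_n\sim\lambda_n'\text{ and }t_n\sim t_n'.\tag{3}$$

Let $\tau$ be an independent exponential time of rate $\lambda$, and write
$$U(z)=\mathbf E\big[e^{itI_\tau}\mid Y_0=z\big]=F(z)+iG(z).$$
The function $U$ is symmetric in the two coordinates of $z$. The next result identifies $W$, using the device of Cherkaev and Gibiansky [5] for turning a complex symmetric equation into a real minimisation.

**Proposition 4.** *For $t\neq0$, the function $F=\operatorname{Re}U$ is admissible, and*
$$W(\lambda,t)=J_{\lambda,t}(F)=1-\mu(F)=1-\mathbf E\cos(tI_\tau).$$
*Moreover, $J_{\lambda,t}(F_1)\ge W(\lambda,t)+\|F_1-F\|^2$ for every admissible $F_1$.*

*Proof.* Let $R=\lambda+L$. Conditioning on the first update gives
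$$(R-itH)U=\lambda,\qquad\text{that is,}\qquad R(1-F)=tHG,\quad RG=tHF.\tag{4}$$
Since $|U|\le1$, this shows that $HU$ is bounded. We have
$$\lambda J_{\lambda,t}(F_1)=\langle1-F_1,R(1-F_1)\rangle+t^2\langle HF_1,R^{-1}HF_1\rangle .$$
By (4), the linear term of this quadratic vanishes at $F_1=F$, which gives the inequality. The value at $F$ is $\langle1-F,tHG\rangle+\langle tHF,G\rangle=\mu(tHG)=\lambda\,\mu(1-F)$. ∎

In particular, $W(\lambda,\cdot)$ is continuous and vanishes at $0$. So (2) shows that $D_n<\infty$, and that
$$W\big(1/n,(nD_n)^{-1/2}\big)=\tfrac13\quad\text{whenever }D_n>0.\tag{5}$$

**Proposition 5 (monotonicity).** *Let $M>1$, let $(\lambda',t')=(\lambda/M^2,t/M)$, and let $F'+iG'$ be the function $U$ for these parameters. Then*
$$W(\lambda',t')-W(\lambda,t)\ \ge\ \|F'-F\|^2+(1-M^{-2})\Big(\frac{\mathcal D(F')}{\lambda'}+\|G'\|^2\Big).$$

*Proof.* We have $t^2/\lambda=t'^2/\lambda'$, and $t'HF'=(\lambda'+L)G'$ by (4). Therefore
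$$J_{\lambda',t'}(F')-J_{\lambda,t}(F')=\Big(\frac1{\lambda'}-\frac1\lambda\Big)\mathcal D(F')+\frac{\lambda-\lambda'}{\lambda'}\big\langle G',(\lambda'+L)(\lambda+L)^{-1}G'\big\rangle .$$
Now use $(\lambda'+L)(\lambda+L)^{-1}\ge\lambda'/\lambda$ and Proposition 4. ∎

**Remark 6.** Test functions also give lower bounds on $W$, and hence on $D_n$. Completing the square twice shows that every admissible $G_1$ satisfies
$$\lambda W(\lambda,t)\ge2t\,\mu(HG_1)-\lambda\|G_1\|^2-\mathcal D(G_1)-t^2\|HG_1\|_\lambda^2 .$$
By (4), equality holds for $G_1=G$.

## 4 Without Ergodicity: Which Limits Can Occur?

**Theorem 7.** *Let $P$ be reversible, let $h$ be measurable, and let $b_n$ be regularly varying with index $1/2$. The following are equivalent.*

*(a) $S_n/b_n$ converges in distribution.*

*(b) $W(1/n,t/b_n)$ converges to a limit $w(t)$ for every $t>0$, and $w(0+)=0$.*

*(c) The finite-dimensional distributions of $(S_{\lfloor nr\rfloor}/b_n)_{r\ge0}$ converge to those of $(\sqrt V\,\beta_r)_{r\geq0}$, where $V$ is a random variable in $[0,\infty)$ and $\beta$ is an independent standard Brownian motion.*

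*The law of $V$ is determined by $1-w(t)=\mathbf E\,(1+t^2V/2)^{-1}$.*

So a slowly varying correction can never produce a skewed limit, or a bounded non-zero one. It can, however, make the variance random, even for chains that are mixing in the sense of ergodic theory. The following construction is in the spirit of [1].

**Example 8.** Fix any law for $V$ on $[0,\infty)$. A state consists of a variable $\xi$ with density $|x|^{-3}\mathbf 1_{|x|\ge1}$, and pairs $(A_i,V_i)$, $i\ge1$, with $A_i$ uniform on $[0,1]$ and $V_i$ distributed as $V$. All of these are independent under $\pi$. At each step $\xi$ is redrawn, and the $i$th pair is independently redrawn with probability $\exp(-e^{3i})$. This chain is a product of reversible mixing chains, so it is reversible and mixing.

Let $V^{(m)}$ be the $V_i$ whose index minimises $A_i$ over $m\le i\le2m$. Put
$$m(x)=1+\lfloor\log(1+\log|x|)\rfloor,\qquad h=\xi\,\sqrt{V^{(m(\xi))}\wedge m(\xi)} .$$
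Let $M=m(n)$, so that $e^{M-1}\le1+\log n<e^M$, and let $V_*$ be the value of $V^{(M)}$ at time $0$. With probability tending to one, all of the following hold:

- $|\xi_k|\le n$ for all $k\le n$;
- no pair with $i\ge M/2$ is redrawn by time $n$;
- at time $0$, $V^{(m)}=V_*\le M-\sqrt M$ for all $m\in[M-\sqrt M,M]$.

For the last point, note that the minimiser of $A_i$ over $[M-\sqrt M,2M]$ lies in $[M,2M-2\sqrt M]$ with probability tending to one.

On this event, $S_n-\sqrt{V_*\wedge M}\,\sum_{k\le n}\xi_k$ equals the sum of its terms with $m(\xi_k)<M-\sqrt M$. These terms have independent symmetric signs, so their sum has second moment at most $2nMe^{M-\sqrt M}=o(n\log n)$. Finally, $\sum_{k\le n}\xi_k/\sqrt{n\log n}\Rightarrow N(0,1)$, independently of $V_*$. Hence $S_n/\sqrt{n\log n}\Rightarrow\sqrt V\,\beta_1$. ∎

If $V$ is positive and non-constant in this example, then $D_n$ is slowly varying by (2) and Theorem 7, but there is no CLT. So $\phi$-irreducibility cannot be replaced by mixing in Theorem 1.

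Larger indices allow more limits, but reversibility still restricts them. Let $M_\gamma$ be a Mittag-Leffler variable, with $\mathbf EM_\gamma^s=\Gamma(1+s)/\Gamma(1+\gamma s)$.

**Theorem 9.** *Let $P$ be reversible and $\pi(h^2)<\infty$. Suppose $S_n/b_n\Rightarrow Z$, where $b_n$ is regularly varying with index $\gamma\in(1/2,1)$. Then $Z$ has the law of $\kappa M_\gamma$ for some real random variable $\kappa$ independent of $M_\gamma$, and*
$$(1-\gamma)\,\mathbf P(Z\ne0)\le\mathbf P(Z>0)\le\gamma\,\mathbf P(Z\ne0).$$

The two bounds are the values of $\mathbf P(Z>0)$ for the totally skewed centred stable laws of index $1/\gamma$.

## 5 Some Open Problems

We do not settle the following questions.

1. Which laws of $\kappa$ occur in Theorem 9? We have a full description of the limits only at index $1/2$.

2. Does Theorem 7 have an analogue for systematic-scan Gibbs samplers with three or more blocks, or for chains satisfying a sector condition?

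3. In the setting of Theorem 1, what is the most efficient way to estimate $D_n$ from a single run?

## 6 Proofs of Theorems 1, 7 and 9

Throughout, $P$ is reversible and $c$ denotes positive absolute constants. Let $N$ be independent of the chain, with $\mathbf P(N=k)=\lambda(1+\lambda)^{-k-1}$ for $k\ge0$, so that $\mathbf EN=1/\lambda$. Put
$$u(x)=\mathbf E_x\,e^{itT_N},\qquad \bar U(x)=\int U(x,y)\,P(x,dy).$$
Energy estimates for such geometrically stopped characteristic functions are also central in [3].

We begin by showing that the chain and the process $Y$ behave alike when large single steps are rare.

**Lemma 10.** *Let $\lambda,\varepsilon\in(0,1]$ and $\Lambda=\{|tH|>\varepsilon\}$. Let $p$ be the probability that one of the first $N$ transitions of the chain lies in $\Lambda$. Let $\tilde p$ be the probability that $Y$ visits $\Lambda$ before $\tau$. Then*
$$\|u-\bar U\|_{L^2(\pi)}\le c\,\big(\lambda+\varepsilon+\min(p,\tilde p)\big)^{1/4}.$$

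*Proof.* Define $v$ and $\tilde v$ like $u$ and $\bar U$, but with the expectations restricted to paths that avoid $\Lambda$. Then $\|u-v\|^2\le p$ and $\|\bar U-\tilde v\|^2\le\tilde p$. Put
$$\omega=tH,\qquad\alpha=e^{i\omega}\mathbf 1_{\Lambda^c},\qquad\rho=\frac{2}{2+\lambda-i\omega}\,\mathbf 1_{\Lambda^c},$$
and define bilinear forms on bounded functions by
$$Q(\varphi,\psi)=\lambda\pi(\varphi\psi)+\mu\big[(1+\alpha)\varphi^-\psi^-+(1-\alpha)\varphi^+\psi^+\big],$$
$$\tilde Q(\varphi,\psi)=\mu\big[2\varphi^-\psi^-+2(1-\rho)\varphi^+\psi^+\big].$$

Conditioning on the first step gives $(1+\lambda)v(x)=\lambda+\int\alpha(x,y)v(y)P(x,dy)$. Similarly, the restricted version of $U$ equals $\rho(\tilde v^++\lambda/2)$. Integrate these identities against $\psi(x)$. Antisymmetric functions have $\mu$-integral zero, so
$$Q(v,\psi)=\lambda\pi(\psi),\qquad\tilde Q(\tilde v,\psi)=\lambda\mu(\rho\psi^+).\tag{6}$$

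Write $|\varphi|_\Lambda^2=\mu[\,|\varphi(x)|^2;\Lambda]=\mu[\,|\varphi^+|^2+|\varphi^-|^2;\Lambda]$, and
$$[\varphi]^2=\lambda\pi(|\varphi|^2)+\mu(|\varphi^-|^2)+\mu[\omega^2|\varphi^+|^2;\Lambda^c]+|\varphi|_\Lambda^2 .$$
On $\Lambda^c$ we have $\cos\omega\ge0$, $\,1-\cos\omega\ge\omega^2/3$, and $\operatorname{Re}2(1-\rho)\ge(\lambda+\omega^2)/5$. Hence the real parts of $Q(\varphi,\bar\varphi)$ and $\tilde Q(\varphi,\bar\varphi)$ are both at least $c[\varphi]^2$. By (6),
$$[v]^2+[\tilde v]^2\le c\lambda.\tag{7}$$

Next,
$$(Q-\tilde Q)(\varphi,\psi)=\mu\big[(\lambda+\alpha-1)\varphi^-\psi^-+(\lambda+1-\alpha-2(1-\rho))\varphi^+\psi^+\big].$$
On $\Lambda$, both coefficients equal $\lambda-1$. On $\Lambda^c$, the first is $O(\lambda+\varepsilon)$. The second is $O((\lambda+\varepsilon)(\lambda+\omega^2))$ there, because $\lambda+1-\alpha$ and $2(1-\rho)$ both equal $\lambda-i\omega+\omega^2/2$ up to such an error. Consequently
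$$|(Q-\tilde Q)(\varphi,\psi)|\le c(\lambda+\varepsilon)[\varphi][\psi]+|\varphi|_\Lambda[\psi].\tag{8}$$
The right-hand sides of (6) differ by at most $c\sqrt\lambda\,(\sqrt\lambda+\varepsilon)[\psi]$.

Let $v_0,\tilde v_0,\rho_0$ be obtained by replacing $\omega$ with $0$ while keeping $\Lambda$ fixed. Thus $v_0$ and $\tilde v_0$ are avoidance probabilities. They dominate $|v|$ and $|\tilde v|$, and have means $1-p$ and $1-\tilde p$. Taking $\psi=1$ in the corresponding version of (6) gives
$$\mu[v_0^+;\Lambda]=\lambda p,\qquad2\mu[\tilde v_0^+;\Lambda]=\lambda\mu[\rho_0(1-\tilde v_0^+)]\le\lambda\tilde p .$$
So $|v|_\Lambda^2\le\lambda p$ and $|\tilde v|_\Lambda^2\le\lambda\tilde p$.

Let $d=v-\tilde v$, and let $\ell(\psi)$ be the first right-hand side in (6) minus the second. Then
$$Q(d,\psi)=\ell(\psi)-(Q-\tilde Q)(\tilde v,\psi),\qquad\tilde Q(d,\psi)=\ell(\psi)-(Q-\tilde Q)(v,\psi).$$
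Take $\psi=\bar d$ in each identity, and use (7) and (8). This yields
$$\|d\|\le\lambda^{-1/2}[d]\le c\big(\sqrt\lambda+\varepsilon+\sqrt{\min(p,\tilde p)}\big).$$
The same argument with $\omega$ replaced by $0$ bounds $\|v_0-\tilde v_0\|$, and hence $|p-\tilde p|$, by the same quantity. The lemma follows from the triangle inequality. ∎

The next lemma combines Lévy's median argument with time reversal, in the spirit of the forward-backward decomposition of [15].

**Lemma 11.** *For $s>0$, we have $\mathbf P(\max_{k\le N}|T_k|>2s)\le4\,\mathbf P(|T_N|>s)$.*

*Proof.* Let $m(x)$ be the least median of $T_N$ given $X_0=x$. Stop at the first $k\le N$ with $|T_k+m(X_k)|>s$. Since $N$ is memoryless, $|T_N|>s$ then has conditional probability at least $1/2$. So such a $k$ exists with probability at most $2\mathbf P(|T_N|>s)$.

By reversibility, the same bound holds for the existence of $k\le N$ with $|T_N-T_k+m(X_k)|>s$. Outside these two events, $|2T_k-T_N|\le2s$ for all $k\le N$. Taking $k=0$ gives $|T_N|\le2s$, and then $|T_k|\le2s$ for all $k\leq N$. ∎

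With no moment assumption, we cannot say in advance that large steps are rare. But they are rare at *some* scale in every long range of scales.

**Lemma 12.** *Let $\lambda,\varepsilon\in(0,1]$ and $K>0$, and put $\eta=\mathbf E\min(|tT_N|/K,1)$. Let $p_j$ be the probability $p$ of Lemma 10 for the parameters $(4^j\lambda,2^jt,\varepsilon)$. Then, for every integer $J\geq1$,*
$$\min_{1\le j\le J}p_j\le c\Big(\eta+\frac{K^2}{\varepsilon^2J}\Big).$$

*Proof.* Put $t_0=t/K$. Take $\Lambda$ and $v$ as in the proof of Lemma 10, for the parameters $(\lambda,t_0,1)$. Let $\mathcal G=\Lambda^c\cap\{|v^+|\ge1/2\}$. By (7),
$$\mu[t^2H^2;\mathcal G]\le cK^2\lambda.\tag{9}$$

By Lemma 11, the event $\Omega_0=\{\max_{k\le N}|t_0T_k|\le1/4\}$ fails with probability at most $c\eta$. On $\Omega_0$, none of the first $N$ transitions lies in $\Lambda$. Let $\zeta$ be $e^{it_0T_N}$ times the indicator that these transitions avoid $\Lambda$. Then $\mathbf E|\zeta-1|\le c\eta$.

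Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and $N\wedge k$. By Doob's inequality, $|\mathbf E[\zeta\mid\mathcal F_k]-1|\le1/4$ for all $k$, except with probability $c\eta$. On $\Omega_0\cap\{k\le N\}$, this conditional expectation equals $e^{it_0T_k}v(X_k)$. So, except with probability $c\eta$, we have $|v(X_k)-1|\le1/2$ for all $k\le N$, and all $N$ transitions lie in $\mathcal G$.

The geometric time with parameter $4^j\lambda$ is stochastically smaller than $N$, and has mean $4^{-j}/\lambda$. Hence
$$p_j\le c\eta+\lambda^{-1}4^{-j}\,\mu\big(\mathcal G\cap\{|tH|>2^{-j}\varepsilon\}\big).$$
Since $\sum_j4^{-j}\mathbf 1\{|tH|>2^{-j}\varepsilon\}\le\frac43t^2H^2/\varepsilon^2$, averaging over $j\le J$ and using (9) completes the proof. ∎

**Proposition 13.** *If $b_n$ is regularly varying with index $1/2$ and $S_n/b_n\Rightarrow Z$, then for all $\theta>0$,*
$$W(1/n,\theta/b_n)\to w(\theta):=1-\mathbf E\cos(\theta\sqrt{\mathbf e}\,Z).$$

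*Proof.* By *scale $a$* we mean the parameters $(\lambda,t)=(a^2/n,\,a\theta/b_n)$. At every fixed scale, regular variation gives $tT_N\Rightarrow\theta\sqrt{\mathbf e}\,Z$.

Fix $\delta\in(0,1)$ and put $\varepsilon=\delta$. Choose $K$, and then $J$, so that the bound in Lemma 12 is less than $\delta$ when $\eta$ is replaced by its limit. This limit does not depend on the scale.

Apply Lemma 12 starting from scale $1$, and again starting from scale $2^{-J}$. For all large $n$, we obtain scales $a_-\le1<a_+$ in $\{2^j:|j|\le J\}$ at which $p\le\delta$. At these two scales, Lemma 10 and Proposition 4 give $|W-w(\theta)|\le c\delta^{1/4}+o(1)$. By Proposition 5, the value of $W$ at scale $1$ lies between its values at $a_+$ and $a_-$. Now let $\delta\to0$. ∎

We turn to the case of equality in Proposition 5. For the next two lemmas, assume that $b_n$ is regularly varying with index $1/2$, and that $W(1/n,\theta/b_n)$ converges for one fixed $\theta>0$.

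Write $U_{n,a}=F_{n,a}+iG_{n,a}$ for the function $U$ at scale $a$, and put $F_n=F_{n,1}$ and $f_n(x)=\int F_n(x,y)P(x,dy)$. By (3) and regular variation, $W$ has the same limit at every fixed scale. So Proposition 5 gives, for every $a>0$,
$$\|F_{n,a}-F_n\|\to0,\qquad\|G_{n,a}\|\to0,\qquad n\mathcal D(F_{n,a})\to0.\tag{10}$$
Since $F_n$ is symmetric, $\mathcal D(F_n)=2\mu[(F_n(x,y)-f_n(x))^2]$. It follows that
$$n\,\mathbf E\big(f_n(X_1)-f_n(X_0)\big)^2\to0 .$$
The inequality $1-x^k\le k(1-x)$ on $[-1,1]$ and the spectral theorem then give
$$\max_{k\le rn}\mathbf E\big(f_n(X_k)-f_n(X_0)\big)^2\to0\qquad\text{for every }r>0.\tag{11}$$

**Lemma 14.** *Fix $s,\varepsilon>0$. Let $\tilde p_n$ be the probability that $Y$ visits $\Lambda_n=\{|H|>\varepsilon b_n\}$ before an independent exponential time of rate $\lambda=s/n$. Then $\limsup\tilde p_n\le\limsup\mu(F_n<1/2)$.*

*Proof.* Let $q(z)$ be the visiting probability starting from $z$. Then $q=1$ on $\Lambda_n$, and $(\lambda+L)q=0$ off $\Lambda_n$. So every $\chi\in L^2(\mu)$ that equals $1$ on $\Lambda_n$ satisfies
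$$\langle\chi,(\lambda+L)q\rangle=\langle1,(\lambda+L)q\rangle=\lambda\tilde p_n .$$
This includes $\chi=q$. Cauchy–Schwarz now gives the usual capacity bound
$$\tilde p_n\le\|\chi\|^2+\mathcal D(\chi)/\lambda .$$

By (4), $|tHU|\le6$ whenever the exponential rate is at most one. At scale $a=24/(\varepsilon\theta)$, this forces $|F_{n,a}|\le1/4$ on $\Lambda_n$ for large $n$. Take $\chi=g(F_{n,a})$, where $g:\mathbf R\to[0,1]$ is Lipschitz, equals $1$ up to $1/4$, and vanishes from $1/3$ onwards. By (10), $n\mathcal D(\chi)\to0$ and $\|\chi\|^2\le\mu(F_n<1/2)+o(1)$. ∎

We say that *large steps are negligible* if $\tilde p_n\to0$ for all $s,\varepsilon>0$. This property does not involve $\theta$.

**Lemma 15.** *Suppose that large steps are negligible. Fix real $t_1,\dots,t_m$ and $0=r_0<\dots<r_m$, and put*
$$\Xi_n=\sum_jt_j\,\frac{T_{\lfloor nr_j\rfloor}-T_{\lfloor nr_{j-1}\rfloor}}{b_n},\qquad\sigma=\frac12\sum_jt_j^2(r_j-r_{j-1}).$$
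*On $\{f_n\ge1/3\}$, let $V_n=2(1-f_n)/(\theta^2f_n)$. Then*
$$\mathbf 1_{\{f_n\ge1/2\}}\Big(\mathbf E_{\,\cdot}\,e^{i\Xi_n}-e^{-\sigma V_n}\Big)\to0\quad\text{in }L^2(\pi).$$

*Proof.* Here $o(1)$ refers to $L^2(\pi)$, uniformly in $k\le rn$ for each fixed $r$. Define the contraction
$$P_t\varphi(x)=\int e^{itH(x,y)/b_n}\varphi(y)P(x,dy).$$
By (11), for Lipschitz $g$ and uniformly bounded $\varphi$,
$$P_t^k\big(g(f_n)\varphi\big)=g(f_n)P_t^k\varphi+o(1).\tag{12}$$

Fix $t>0$, and work at scale $a=t/\theta$, so that $\lambda=t^2/(\theta^2n)$. Lemma 10, with $\varepsilon$ arbitrarily small, and (10) give $u=f_n+o(1)$. Also $P_tu-u=\lambda(u-1)$, so
$$P_t^ku-u=\lambda\sum_{j<k}P_t^j(u-1).$$
Write $m_k=P_t^k1$. By (12), the last identity becomes
$$f_n(m_k-1)=-\lambda(1-f_n)\sum_{j<k}m_j+o(1).$$

On $\{f_n\ge1/3\}$, the quantity $y_n=\lambda(1-f_n)/f_n=t^2V_n/(2n)$ lies in $[0,2\lambda]$. Without the error term, the recursion is solved by $(1-y_n)^k$. The discrete Gronwall inequality, applied to $L^2$ norms on this set, therefore gives
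$$P_t^k1=\exp\big(-kt^2V_n/(2n)\big)+o(1)\quad\text{on }\{f_n\ge1/3\}.\tag{13}$$
This extends to $t<0$ by conjugation, and it is trivial for $t=0$.

Now $\mathbf E_{\,\cdot}\,e^{i\Xi_n}=P_{t_1}^{k_1}\cdots P_{t_m}^{k_m}1$, where $k_j=\lfloor nr_j\rfloor-\lfloor nr_{j-1}\rfloor$. Multiply by $g(f_n)$, where $g$ is Lipschitz, vanishes up to $1/3$, and equals $1$ from $1/2$ onwards. Use (12) to move this factor to the right until it multiplies $P_{t_m}^{k_m}1$, and apply (13). The result is $g(f_n)\exp(-t_m^2(r_m-r_{m-1})V_n/2)$, up to $o(1)$. This is again a Lipschitz function of $f_n$ that vanishes up to $1/3$, so we may repeat the step for the remaining $m-1$ factors. ∎

**Proof of Theorem 7.** Proposition 13 shows that (a) implies (b), and (c) plainly implies (a).

Assume (b). Since $F_n\le1$ and $\mu(1-F_n)\to w(\theta)$, Markov's inequality bounds both $\mu(F_n<1/2)$ and $\pi(f_n<1/2)$ by $2w(\theta)+o(1)$. As $w(0+)=0$, Lemma 14 shows that large steps are negligible.

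Let $V_n^\theta$ equal $V_n$ on $\{f_n\ge1/2\}$ and $0$ elsewhere, so that $0\le V_n^\theta\le2/\theta^2$. By Lemma 15,
$$\limsup_n\big|\mathbf Ee^{i\Xi_n}-\pi(e^{-\sigma V_n^\theta})\big|\le4w(\theta).\tag{14}$$

From any subsequence, extract a further one along which $V_n^\theta$ converges in law to some $V^\theta$, for each $\theta=1,\frac12,\frac13,\dots$. By (14), the functions $\sigma\mapsto\mathbf Ee^{-\sigma V^\theta}$ are uniformly Cauchy on $[0,\infty)$ as $\theta\to0$. Their limit is continuous at $0$, so it is the Laplace transform of a finite random variable $V\ge0$. Using (14) again, $\mathbf Ee^{i\Xi_n}\to\mathbf Ee^{-\sigma V}$. This is (c) along the subsequence.

Along the same subsequence, with $\lambda=1/n$, dominated convergence gives
$$\mathbf Ee^{itT_N/b_n}\to\int_0^\infty e^{-r}\,\mathbf Ee^{-rt^2V/2}\,dr=\mathbf E(1+t^2V/2)^{-1}.$$
By Lemma 10 and Proposition 4, this limit equals $1-w(t)$. The identity determines the law of $V$, so (c) holds along the whole sequence. ∎

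**Proof of Theorem 1.** Suppose $D_n$ is eventually positive and slowly varying, and put $b_n=\sqrt{nD_n}$. By (5), the setting of Lemmas 14 and 15 holds with $\theta=1$, and $\pi(f_n)=2/3$ for large $n$. For each $k$,
$$\|f_n-\tfrac23\|\le\|f_n-P^kf_n\|+\|P^kf_n-\pi(f_n)\|.$$
The first term tends to $0$ by (11). Since $|f_n|\le1$ and $P$ is ergodic, the second tends to $0$ as $k\to\infty$, uniformly in $n$. So $f_n\to2/3$ in $L^2(\pi)$, and $F_n\to2/3$ in $L^2(\mu)$.

By Lemma 14, large steps are negligible. Also $V_n\to1$ in probability, so Lemma 15 gives $S_n/b_n\Rightarrow N(0,1)$.

Conversely, suppose $S_n/b_n\Rightarrow N(0,1)$ with $b_n\to\infty$. Then $b_n$ is regularly varying with index $1/2$. This is the normal case of [11, Theorem 18.1.1], and we recall the reason. The chain is strongly mixing, and deleting a fixed number of summands does not affect the limit. Hence $b_{n+1}\sim b_n$, and $b_{m+n}^2\sim b_m^2+b_n^2$ as $m,n\to\infty$. This gives $b_{\lfloor rn\rfloor}^2/b_n^2\to r$ for rational $r$, and then for all $r>0$ by sandwiching.

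Proposition 13 now gives $W(1/n,t/b_n)\to t^2/(2+t^2)$. This limit is below $1/3$ for $0<t<1$ and above $1/3$ for $t>1$. By (2), $nD_n/b_n^2\to1$. In particular, $D_n$ is eventually positive and slowly varying. ∎

The last proof uses exponential times as in Darling and Kac [6]. Mixtures of exponential laws arise from symmetry in a similar way in [17].

**Proof of Theorem 9.** Define
$$\Phi_n(s,\zeta)=n^{-1}\big\langle1,(s/n+L-\zeta H/b_n)^{-1}1\big\rangle .$$
By (4), for $s>0$ and real $t\neq0$ we have $s\Phi_n(s,it)=\mathbf Ee^{itI_\tau/b_n}$, where $\tau$ has rate $s/n$. Since $\mu(H^2)<\infty$ and $b_n^2/n\to\infty$, Chebyshev's inequality shows that $p\to0$ in Lemma 10. Hence
$$s\Phi_n(s,it)\to\mathbf E\exp\big(it(\mathbf e/s)^\gamma Z\big).\tag{15}$$

Let $R=1/n+L$, which is bounded and invertible. Then $K_n=R^{-1/2}(H/b_n)R^{-1/2}$ is self-adjoint. Let $\kappa_n$ have the spectral law of $K_n$ at the unit vector $1$. Since $R^{-1/2}1=\sqrt n$,
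$$\Phi_n(1,it)=\mathbf E(1-it\kappa_n)^{-1}=\mathbf Ee^{it\kappa_n\mathbf e}.$$
By (15), the variables $\kappa_n$ are tight, and any weak limit point $\kappa$ satisfies $\kappa\mathbf e\overset d=\mathbf e^\gamma Z$.

Comparing Mellin transforms shows that $\mathbf e\overset d=\mathbf e^\gamma M_\gamma$, with independent factors. The Mellin transform $\Gamma(1+i\gamma y)$ of $\mathbf e^\gamma$ never vanishes for real $y$, so we may cancel it on each half-line. Thus $Z\overset d=\kappa M_\gamma$.

For the inequalities, consider the connected open set
$$\Omega=\{(s,\zeta):\operatorname{Im}\zeta>0,\ s\neq0,\ |\arg s-\vartheta|<\pi/2\},\qquad\vartheta=\arg\zeta-\pi/2 .$$
On $\Omega$, the operator $e^{-i\vartheta}(s/n+L-\zeta H/b_n)$ is the sum of a skew-adjoint operator and a bounded operator with real part at least $\operatorname{Re}(e^{-i\vartheta}s)/n>0$. So $\Phi_n$ is analytic on $\Omega$, and
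$$|\Phi_n|\le1/\operatorname{Re}(e^{-i\vartheta}s),\qquad\operatorname{Re}(e^{i\vartheta}\Phi_n)\ge0 .$$

The function $\Phi(s,\zeta)=s^{-1}\mathbf E(1-\zeta\kappa s^{-\gamma})^{-1}$ is also analytic on $\Omega$, because $\zeta s^{-\gamma}$ stays in the upper half-plane. By (15), $\Phi_n\to\Phi$ for $s>0$ and $\zeta\in i\mathbf R_+$, which is a set of uniqueness. Montel's theorem extends the convergence to all of $\Omega$. Hence $\operatorname{Re}(e^{i\vartheta}\Phi)\ge0$ there.

Let $s\to e^{i\pi}$ and $\zeta\to-x$ within $\Omega$, where $x>0$. This gives
$$\mathbf E\,\frac{x\kappa\sin\pi\gamma}{1+2x\kappa\cos\pi\gamma+x^2\kappa^2}\ge0 .$$
Integrate over $(0,\infty)$ against $dx/x$. The integral of the fraction is $\pi\gamma$ if $\kappa>0$, and $-\pi(1-\gamma)$ if $\kappa<0$. Therefore $\gamma\,\mathbf P(Z>0)\ge(1-\gamma)\,\mathbf P(Z<0)$, which is the lower bound. Replacing $h$ by $-h$ gives the upper bound. ∎
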